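# A Short Convergence Proof for Non-Stationary Gradient Descent, with a Corrected Statement

Claude

*Autonomous unpublished manuscript*

***Abstract*—Non-stationary gradient descent (NSGD) tunes a serverless autoscaler from transient observations of a Markov chain. Kambale, Anselmi, Ardagna and Gaujal state that its cost decreases and that its iterates converge almost surely to a stationary point. We show that both assertions can fail under their hypotheses, and we give a short proof of a corrected theorem. The theorem keeps their model and step-size conditions, and adds a sharp lower bound on the episode length in terms of the mixing rate. Almost surely, the gradient then vanishes along a subsequence. The cost converges and the whole gradient sequence vanishes if the steps $\gamma_n$ and perturbations $\delta_n$ satisfy $\sum_n\gamma_n\delta_n^2<\infty$, or if the iterates are bounded and the dimension is at most three. Bounded iterates converge to a stationary point if there are only countably many such points. The proof rests on one nonnegative supermartingale and one pathwise descent inequality.**

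***Index Terms*—Autoscaling, stochastic approximation, simultaneous perturbation, almost sure convergence.**

## I. Introduction

A serverless platform has to decide how many function instances to keep warm. Too many waste energy, and too few expose requests to cold starts. Since the workload is unknown, the parameters behind this decision are best learned while the platform runs.

Kambale, Anselmi, Ardagna and Gaujal [1] propose NSGD for this task, extending the scalar scheme of [2]. The algorithm runs the system under two opposite perturbations of the current parameter and moves toward the cheaper one. Their main result, [1, Theorem 1], asserts that the stationary cost $c(\theta_n)$ decreases and that $\theta_n$ converges almost surely to a zero of $\nabla c$. They describe the proof as a long argument along the lines of Bertsekas and Tsitsiklis [5].

### A. Contribution

We ask the following question: *what is the shortest route from the Markovian assumptions to the convergence of NSGD?* The printed theorem is false, so an answer must begin by repairing it. Our contributions are as follows.

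- We prove a corrected statement, Theorem 1, which assumes that episodes are long enough for the chain to mix. It gives the convergence claimed in [1] when the iterates are bounded and the stationary set is countable. It gives convergence of the cost and of the gradient with neither of these conditions when $\sum_n\gamma_n\delta_n^2<\infty$.
- The only limit theorem in the proof is the convergence of nonnegative supermartingales, used once. The Morse–Sard theorem serves only to check one hypothesis in dimension at most three.
- Four examples, independent of the proof, show that monotonicity fails and that the added conditions cannot simply be dropped.

### B. Organization

Section II discusses earlier proofs. Section III recalls the algorithm and states the theorem. Section IV compares it with the statement in [1], and Section V concludes. The complete proof is in Appendix A, and the examples are verified in Appendix B.

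## II. Related Work

We first recall how results of this kind are usually proved, and then explain what we borrow and what we remove.

### A. Review of Convergence Proofs

NSGD descends from the methods of Kiefer and Wolfowitz [3] and Spall [4]. For stochastic gradient descent with a Lipschitz gradient, Bertsekas and Tsitsiklis [5] proved that a cost bounded below converges and that its gradient vanishes.

The simplest alternative we know is due to Orabona [6], and Li and Milzarek [7] give a general theorem of the same type. This route has three stages. One proves $\sum_n\gamma_n\|\nabla c(\theta_n)\|^2<\infty$, controls the accumulated noise with a further martingale, and excludes repeated excursions of the gradient by contradiction. Supermartingale methods also handle biases that satisfy a summability condition [8].

The hypotheses of [1] allow the finite-difference bias to vanish arbitrarily slowly. The usual tool in that regime is the ODE method with chain recurrence, as in Benaïm [9] and Tadić and Doucet [10]. Boundedness of the iterates is then established separately.

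### B. Positioning of Our Work

We remove a recursive average of the noise from the iterates. Such averages appear in Ljung [11] and in Walk's part of [12], and Bravo and Cominetti [13, Section 2.1] use the same change of variable for nonexpansive maps. We normalize the supermartingale as Robbins and Siegmund do [14]. Our level-crossing step is a discrete form of the critical-value argument in [9]. The increments of $\|\nabla c\|^2$ are also used in [15], under more smoothness.

The simplification comes from how these devices fit together. A single supermartingale controls the sampling noise, the random directions, the transient bias and the growth of the cost. A telescoping inequality then replaces the excursion argument. Summable and non-summable biases are treated by the same descent inequality, so no differential equation is needed.

The appendices of [1] were not available to us. Our comparison with that proof relies on its authors' description of it.

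## III. Learning Algorithm

This section fixes the model, recalls NSGD and states the result.

### A. Stochastic Optimization Problem

Let $\mathscr X$ be finite. Each $\theta\in\mathbb R^d$ determines a transition matrix $P_\theta$ on $\mathscr X$ with stationary law $m_\theta$. The objective and its stationary set are

$$c(\theta):=\sum_{x}m_\theta(x)\,C(\theta,x),\qquad S:=\{\theta:\nabla c(\theta)=0\}.\tag{1}$$

**Remark 1.** *In [1, Section V-A], $C$ depends on $x$ alone. We call this a* state cost. *We also allow dependence on $\theta$, which appears in the estimators of [1] and in the penalized costs of [2].*

### B. Non-Stationary Gradient Descent

Fix $\theta_1$, an initial state, an integer $K\ge1$, a number $\tau>0$, and positive sequences $(\gamma_n)$ and $(\delta_n)$. Put $\tau_n=\lceil\tau\log(n+1)\rceil$. We omit episode $0$ of [1], which has length zero. Episode $n\ge1$ has three steps.

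1. Draw $u_n$ uniformly from $\{-1,1\}^d$, independently of the past.
2. Run the chain for $K$ blocks of $\tau_n$ steps under $\theta_n+\delta_nu_n$, and let $\hat c_n^+$ be the average cost at the ends of these blocks. Continue in the same way under $\theta_n-\delta_nu_n$ to obtain $\hat c_n^-$.
3. Set

$$\theta_{n+1}=\theta_n-\gamma_n\frac{\hat c_n^+-\hat c_n^-}{2\delta_n}\,u_n.\tag{2}$$

### C. Convergence Under Markovian Assumptions

The first three assumptions come from [1].

**Assumption 1** (Markov process). *While $\theta$ is in force, the next state has law $P_\theta(x,\cdot)$ given the whole past, where $x$ is the current state.*

**Assumption 2** (Regularity). *The function $c$ is $\mathscr C^3$, and $\nabla c$ is $\ell$-Lipschitz for some $\ell\ge1$.*

Condition (2.c) of [1] also asks for $\langle\nabla c(\theta),\theta\rangle<r$ and a bounded variance outside a ball. We do not use it.

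**Assumption 3** (Uniform mixing). *There are $C_1>0$ and $\rho\in(0,1)$ such that $\|P_\theta^k(x,\cdot)-m_\theta\|_1\le C_1\rho^k$ for all $\theta$, $x$ and $k$.*

The next assumption holds automatically for a state cost, because $C$ and $c$ are then bounded.

**Assumption 4** (Parameter-dependent costs). *The function $c$ is bounded below, and $B:=\sup_{\theta,x}|C(\theta,x)-c(\theta)|$ is finite. Moreover, either $c$ is bounded on $\{\|\nabla c\|\le r\}$ for some $r>0$, or $\sum_n\gamma_n\delta_n^2<\infty$.*

It also holds if $C$ is a bounded function plus a penalty depending only on $\theta$, and for some $r,L>0$,

$$\langle\nabla c(\theta),\theta\rangle\ge r\|\theta\|\quad\text{whenever }\|\theta\|>L.\tag{3}$$

This is the vector form of condition (1.d) in [2]. It implies that $c(\theta)\to\infty$ as $\|\theta\|\to\infty$.

We keep the step-size conditions of [1], without their monotonicity requirements:

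$$\delta_n\to0,\qquad\sum_n\gamma_n=\infty,\qquad\sum_n\gamma_n^2\delta_n^{-2}<\infty.\tag{4}$$

Finally, the text of [1] relates $\tau_n$ to the mixing time, but its theorem imposes no such relation. The one we need is

$$\tau\log(1/\rho)>1/2.\tag{5}$$

**Theorem 1.** *Under Assumptions 1–4 and conditions (4)–(5), the following statements hold almost surely.*

*(i) $\sup_nc(\theta_n)<\infty$ and $\liminf_n\|\nabla c(\theta_n)\|=0$. In particular, the limit of $(\theta_n)$ is stationary whenever it exists, and $(\theta_n)$ is bounded if (3) holds.*

*(ii) $c(\theta_n)$ converges and $\nabla c(\theta_n)\to0$, provided that*

- *(a) $\sum_n\gamma_n\delta_n^2<\infty$, or*
- *(b) $(\theta_n)$ is bounded and $c(S)$ has empty interior. The condition on $c(S)$ is automatic for $d\le3$.*

*(iii) If $(\theta_n)$ is bounded and $S$ is countable, then $\theta_n\to\theta^*$ with $\nabla c(\theta^*)=0$. More generally, this holds if $(\theta_n)$ is bounded, (a) or (b) holds, and $S$ is totally disconnected.*

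The proof is given in Appendix A. It constructs a sequence $y_n=\theta_n+o(1)$ that performs gradient descent with an error tending to zero. The cost of $y_n$ decreases at every step where the gradient exceeds that error, which is the form in which the monotonicity claimed in [1] survives.

### D. Application to Autoscaling

The autoscaling policy of [1] has $d=3$ parameters. Suppose that its extension to $\mathbb R^3$ satisfies Assumptions 1–3 and carries a penalty giving (3). Then, under (4)–(5) alone, the iterates are almost surely bounded, the cost converges and the gradient vanishes. If $S$ is countable, the iterates converge too. We do not verify these assumptions for a particular extension.

## IV. Comparison with the Original Statement

Theorem 1 differs from [1, Theorem 1] in four ways. It drops monotonicity, adds (5), restricts $S$ in (iii), and requires (a) or (b) in (ii). The following examples address these changes in order.

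**Proposition 1.** *Each of the following occurs for a state cost satisfying all the printed hypotheses of [1, Theorem 1].*

1. *$S$ is empty, and almost surely $c(\theta_{n+1})>c(\theta_n)$ infinitely often.*
2. *With positive probability, $(\theta_n)$ is bounded and $\inf_n\|\nabla c(\theta_n)\|>0$. Here $(\tau,\rho)$ may be any pair violating (5).*
3. *With positive probability, $(\theta_n)$ is bounded and does not converge.*
4. *With positive probability, $\nabla c(\theta_n)$ does not tend to zero.*

*Condition (5) holds in items 1, 3 and 4.*

The sign in condition (2.c) of [1] may be a misprint, but reversing it does not rescue the statement. Items 2 and 3, and the failure of monotonicity, persist after adding a penalty that gives (3).

## V. Conclusion

Once the averaged noise is removed, NSGD becomes gradient descent with a vanishing error. Under the sharp condition (5), this yields Theorem 1 from one supermartingale and one descent inequality.

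We leave one case of (ii) undecided: bounded iterates with $d\ge4$, $\sum_n\gamma_n\delta_n^2=\infty$, and $c(S)$ containing an interval. There we prove only (i).

## Appendix A: Proof of Theorem 1

Write $\mathbb E_n$ for expectation given the history before episode $n$. That history takes finitely many values, so all expectations below exist. The Lipschitz condition gives

$$|c(\theta+v)-c(\theta)-\langle\nabla c(\theta),v\rangle|\le\tfrac\ell2\|v\|^2.\tag{6}$$

Taking $v=-\nabla c(\theta)/\ell$ yields

$$\|\nabla c(\theta)\|^2\le2\ell\,(c(\theta)-\inf c).\tag{7}$$

Put $q_n=\gamma_n^2\delta_n^{-2}+\rho^{2\tau_n}$. By (4) and (5), $\sum_nq_n<\infty$.

### A. One Episode

**Lemma 1.** *We have $\theta_{n+1}=\theta_n-\gamma_n(\nabla c(\theta_n)+b_n)-\xi_n$, where, for a constant $A\ge\ell+1$,*

$$\|b_n\|\le A\delta_n,\qquad\|\mathbb E_n\xi_n\|\le Aq_n,\qquad\|\xi_n\|^2\le Aq_n\big(1+\|\nabla c(\theta_n)\|^2\big).$$

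*Proof.* Let $\zeta_n^\pm=\hat c_n^\pm-c(\theta_n\pm\delta_nu_n)$. The identity is (2) with

$$b_n=\Big(\frac{c(\theta_n+\delta_nu_n)-c(\theta_n-\delta_nu_n)}{2\delta_n}-\langle\nabla c(\theta_n),u_n\rangle\Big)u_n,$$

$$\xi_n=\gamma_n(u_nu_n^\top-I)\nabla c(\theta_n)+\frac{\gamma_n}{2\delta_n}(\zeta_n^+-\zeta_n^-)\,u_n.$$

The first bound follows from (6). The third follows from $|\zeta_n^\pm|\le B$ and $\gamma_n^2=O(q_n)$.

For the second, condition on the history at the start of a block, including $u_n$. By Assumptions 1 and 3, the error of the cost sampled at the end of that block has conditional mean at most $BC_1\rho^{\tau_n}$ in absolute value. Since $\mathbb E_n[u_nu_n^\top]=I$,

$$\|\mathbb E_n\xi_n\|\le\sqrt d\,BC_1\frac{\gamma_n}{\delta_n}\rho^{\tau_n}\le\sqrt d\,BC_1\,q_n.\qquad\blacksquare$$

### B. Removing the Noise

Both $\gamma_n$ and $\delta_n$ tend to zero. Choose $n_0$ such that $\gamma_n\le1/\ell$ and $2A^2\delta_n^2\le r^2$ for $n\ge n_0$. Here $r$ comes from Assumption 4, and we take $r=1$ under its second alternative. For $n\ge n_0$, define

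$$z_{n_0}=0,\qquad z_{n+1}=(1-\gamma_n)z_n+\xi_n,\qquad y_n=\theta_n+z_n,\qquad g_n=\nabla c(y_n).$$

The noise $\xi_n$ cancels in $y_{n+1}$. With $e_n=\nabla c(\theta_n)-g_n+z_n+b_n$, we get

$$y_{n+1}=y_n-\gamma_n(g_n+e_n),\qquad\|e_n\|\le A(\|z_n\|+\delta_n).\tag{8}$$

By (6) and $\ell\gamma_n\le1$,

$$c(y_{n+1})-c(y_n)\le-\gamma_n\langle g_n,g_n+e_n\rangle+\frac{\gamma_n}2\|g_n+e_n\|^2=\frac{\gamma_n}2\big(\|e_n\|^2-\|g_n\|^2\big).\tag{9}$$

**Lemma 2.** *Almost surely, $z_n\to0$, $\sum_n\gamma_n\|z_n\|^2<\infty$ and $\sup_nc(y_n)<\infty$.*

*Proof.* Put $Z_n=\sum_{n_0\le k<n}\gamma_k\|z_k\|^2$ and $V_n=1+\|z_n\|^2+Z_n$. We first check that, for a constant $M$,

$$c(y_n)\le M+A^2Z_n.\tag{10}$$

This is trivial for a state cost. In general, (8) and (9) give

$$c(y_{n+1})\le\Big[c(y_n)+\gamma_n\big(A^2\delta_n^2-\tfrac12\|g_n\|^2\big)\Big]+A^2\gamma_n\|z_n\|^2.$$

If $\sum_n\gamma_n\delta_n^2<\infty$, summing proves (10). Otherwise, the bracket is at most $c(y_n)$ when $\|g_n\|>r$, and at most the constant $r^2/2+\sup_{\|\nabla c\|\le r}c$ when $\|g_n\|\le r$. So (10) follows by induction.

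By (7), (10) and $\|\nabla c(\theta_n)\|\le\|g_n\|+\ell\|z_n\|$, there is a constant $A'$ with $1+\|\nabla c(\theta_n)\|^2\le A'V_n$. Expanding the square and using Lemma 1,

$$\mathbb E_n\|z_{n+1}\|^2\le(1-\gamma_n)\|z_n\|^2+Aq_n\big(2\|z_n\|+A'V_n\big).$$

Since $2\|z_n\|\le V_n$, this gives $\mathbb E_nV_{n+1}\le(1+A''q_n)V_n$ with $A''=A(1+A')$. Hence $V_n/\prod_{k<n}(1+A''q_k)$ is a nonnegative supermartingale. The product converges, so $V_n$ almost surely has a finite limit.

The increasing sequence $Z_n\le V_n$ then converges, and therefore so does $\|z_n\|^2$. The latter limit is zero, because $Z_n$ is bounded and $\sum_n\gamma_n=\infty$. Finally, (10) bounds $c(y_n)$. ∎

### C. Pathwise Conclusion

Fix an outcome for which Lemma 2 holds. By (7) and (8), $(g_n)$ is bounded, $e_n\to0$ and $y_{n+1}-y_n\to0$. The differences $\theta_n-y_n$, $\nabla c(\theta_n)-g_n$ and, by (6), $c(\theta_n)-c(y_n)$ all tend to zero. It therefore suffices to prove the theorem for $(y_n)$.

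*Proof of (i).* Lemma 2 bounds the cost. Fix $\varepsilon>0$, and let $n$ be so large that $\|e_k\|\le\varepsilon/2$ for all $k\ge n$. For such $k$ with $\|g_k\|>\varepsilon$, (9) gives

$$c(y_k)-c(y_{k+1})\ge\tfrac38\gamma_k\|g_k\|^2.\tag{11}$$

Since $c$ is bounded below and $\sum_k\gamma_k=\infty$, there is a first $m\ge n$ with $\|g_m\|\le\varepsilon$. Thus $\liminf_n\|g_n\|=0$.

*Proof of (ii).* Keep $\varepsilon$, $n$ and $m$ as above. For $n\le k<m$, (8) and (11) give

$$\|g_k\|^2-\|g_{k+1}\|^2\le2\|g_k\|\,\|g_k-g_{k+1}\|\le3\ell\gamma_k\|g_k\|^2\le8\ell\big(c(y_k)-c(y_{k+1})\big).$$

Summing over $k$,

$$\|g_n\|^2\le\varepsilon^2+8\ell\big(c(y_n)-c(y_m)\big).$$

So $g_n\to0$ as soon as $c(y_n)$ converges, which we now prove.

Under (a), (8) and Lemma 2 give $\sum_n\gamma_n\|e_n\|^2<\infty$. By (9), the increases of $c(y_n)$ are summable. Being bounded below, $c(y_n)$ converges.

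Under (b), suppose that $\liminf c(y_n)<v<\limsup c(y_n)$. Then $c(y_n)\le v<c(y_{n+1})$ for infinitely many $n$. Along these indices, (9) forces $\|g_n\|<\|e_n\|\to0$. Since the steps vanish, any limit point $y$ of this subsequence satisfies $\nabla c(y)=0$ and $c(y)=v$. Every such $v$ therefore lies in $c(S)$, contradicting (b).

The Morse–Sard theorem [16] states that the critical values of a $\mathscr C^d$ function $\mathbb R^d\to\mathbb R$ have Lebesgue measure zero. Hence $c(S)$ has empty interior when $d\le3$.

*Proof of (iii).* A countable $S$ is totally disconnected, and $c(S)$ then has empty interior. So it is enough to prove the general claim. By (ii), the limit points of $(y_n)$ form a nonempty compact subset of $S$.

This set is connected. Indeed, suppose it split into two nonempty compact parts at distance $3\varepsilon>0$. Since the steps vanish, $y_n$ would infinitely often be at distance between $\varepsilon$ and $2\varepsilon$ from the first part, giving a limit point in neither. A nonempty connected subset of $S$ is a single point, so $(y_n)$ converges. ∎

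## Appendix B: Proof of Proposition 1

### A. Common Construction

We take $K=1$. The step sizes contain a small factor $\eta>0$, and constants in $O(\cdot)$ do not depend on $\eta$. We use two elementary facts.

First, let $W_n\ge0$ be adapted, and let $\sigma=\inf\{n:W_n\ge1\}$. Suppose that $\mathbb E_nW_{n+1}\le W_n+\varepsilon_n$ on $\{n<\sigma\}$, where $W_1$ and $\varepsilon_n\ge0$ are deterministic. Since $\mathbb P(\sigma\le n)\le\mathbb EW_{n\wedge\sigma}$,

$$\mathbb P(\sigma<\infty)\le W_1+\sum_n\varepsilon_n.\tag{12}$$

Second, $\varphi(t)=\operatorname{dist}(t,[-1,1])^2$ satisfies $\varphi(t+v)\le\varphi(t)+\varphi'(t)v+v^2$.

Items 1, 3 and 4 use a *memoryless model*. Given a function $c$ with $|c|\le H$, take $\mathscr X=\{-H,H\}$ and $C(x)=x$, and let each transition draw a fresh state with mean $c(\theta)$. Assumption 3 holds for every $\rho$, so (5) can be met for any $\tau$. These three examples start at $\theta_1=0$ and use

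$$\gamma_n=\frac{\eta}{n+2},\qquad\delta_n=(\log(n+2))^{-1/4}<1.$$

In all four examples, (4) holds, the sequences $\gamma_n$, $\delta_n$ and $\gamma_n/\delta_n$ decrease, and $\langle\nabla c(\theta),\theta\rangle$ is bounded above. The printed hypotheses of [1] are therefore met. Every step has size $O(\gamma_n/\delta_n)$.

### B. No Stationary Point and No Monotonicity

Take $d=1$, $c=\tanh$ and $H=2$. Then $S=\emptyset$. Given the past, each episode observes $-2$ at $\theta_n+\delta_n$ and $2$ at $\theta_n-\delta_n$ with probability at least $1/16$. Almost surely this happens infinitely often, and each time the cost increases.

### C. Short Episodes

Let $d=1$ and $a=\tau\log(1/\rho)\le1/2$. The states are pairs $(v,w)\in\{-1,0,1\}\times\{+,-\}$, with cost $v$.

Under $P_\theta$, draw a fresh $v\in\{0,\operatorname{sign}\theta\}$ with mean $\tanh\theta$, and set $w=+$ exactly when $\theta>0$. There is one exception: if $\theta\le0$ and the current $w$ is $+$, then with probability $\rho$ the chain moves to $(1,+)$ instead. Assumption 3 holds with $C_1=2$, and $c=\tanh$. Take

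$$\theta_1=1,\qquad\gamma_n=\frac{\eta}{(n+1)\log(n+1)},\qquad\delta_n=\frac{\rho}{20}(n+1)^{-a},\qquad\lambda_n=\frac{2\delta_n}{\gamma_n}.$$

Let $U_n=e^{-\lambda_n\max(\theta_n,0)}$ and $W_n=U_n+\varphi(\theta_n)$. For $n<\sigma$ we have $0<\theta_n<2$. Let $v$ and $v'$ be the costs observed at $\theta_n+\delta_n$ and $\theta_n-\delta_n$. They are conditionally independent, and $\theta_{n+1}=\theta_n-(v-v')/\lambda_n$. Since $\lambda_n$ increases, $U_{n+1}\le U_ne^{v-v'}$.

If $\theta_n\le\delta_n$, then, conditionally on the past,

$$\mathbb P(v=1)\le2\delta_n,\qquad\mathbb P(v'=-1)\le\delta_n,\qquad\mathbb P(v'=1)\ge\tfrac12\rho^{\tau_n}\ge10\delta_n.$$

The last bound comes from the case $u_n=1$. It follows that $\mathbb E_ne^{v-v'}\le(1+4\delta_n)(1-4\delta_n)\le1$.

If $\theta_n>\delta_n$, then $U_{n+1}\le e^{1-\lambda_n\delta_n}$, and the mean increment of $\theta_n$ is negative.

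Hence (12) applies with $\varepsilon_n=e^{1-\lambda_n\delta_n}+\gamma_n^2/\delta_n^2$. Since $\lambda_n\delta_n\ge\rho^2\log(n+1)/(200\eta)$, the right side of (12) tends to zero with $\eta$. For small $\eta$, with positive probability $\theta_n$ stays forever in $(0,2)$, where $c'$ is bounded away from zero.

### D. Bounded Iterates Without a Limit

Write $\theta=(s,t)$. Let $h(t)=\kappa t^4\cos(4\log|t|)$ and $h(0)=0$. This function is even and $\mathscr C^3$. Choose $\kappa>0$ so that $|h''|\le1/2$ on $[-2,2]$. Let $c$ be a compactly supported $\mathscr C^3$ function equal to $t^2/2+s\,h(t)$ on $[-2,2]^2$.

When $|s_n|,|t_n|\le1$, averaging (2) gives

$$\mathbb E_ns_{n+1}=s_n-\gamma_n\frac{h(t_n+\delta_n)+h(t_n-\delta_n)}2,$$

$$\mathbb E_nt_{n+1}=t_n-\gamma_n\Big(t_n+s_n\frac{h(t_n+\delta_n)-h(t_n-\delta_n)}{2\delta_n}\Big).$$

By evenness and the bound on $h''$, the first fraction equals $h(\delta_n)+r_n$ with $|r_n|\le t_n^2/4$. The second is at most $|t_n|/2$ in absolute value. Thus

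$$\mathbb E_nt_{n+1}^2\le(1-\gamma_n)t_n^2+O(\gamma_n^2/\delta_n^2).$$

The martingale $N_n=\sum_{k<n}(s_{k+1}-\mathbb E_ks_{k+1})$ is bounded in $L^2$, so it converges. As long as the earlier iterates lie in $[-1,1]^2$,

$$s_n=N_n-\sum_{k<n}\gamma_kr_k-\sum_{k<n}\gamma_kh(\delta_k).\tag{13}$$

By comparison with an integral, the last sum is

$$\eta\kappa\sum_{k<n}\frac{\cos\log\log(k+2)}{(k+2)\log(k+2)}=\eta\kappa\big(\sin\log\log n+\text{const}+o(1)\big).$$

It does not converge, and for small $\eta$ it stays in $[-1/4,1/4]$.

Take $W_n=t_n^2+\sum_{k<n}\gamma_kt_k^2+4N_n^2$. For $n<\sigma$ we have $|t_n|<1$, and (13) gives $|s_n|\le1$ by induction. So (12) yields $\mathbb P(\sigma<\infty)=O(\eta^2)$. On $\{\sigma=\infty\}$, the iterates are bounded and the first two terms on the right of (13) converge. Hence $s_n$ does not converge.

### E. A Gradient That Does Not Vanish

In $\mathbb R^2$, use the coordinates $s=2\theta^{(1)}-\theta^{(2)}$ and $t=\theta^{(1)}+2\theta^{(2)}$. The perturbation directions become $\pm(1,3)$ and $\pm(3,-1)$.

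Let $\eta\le1/2$ and $c=f(s)+F(t)$. Here $F$ is smooth, compactly supported and equal to $10t^2-t^3$ on $[-5,5]$. The smooth function $f$ vanishes for $s\le0$, has $|f|\le1$ and bounded $f''$, and satisfies

$$-1\le f'(s)\le\frac{\eta}{5+|s|},$$

with $f'(s)=-1$ for arbitrarily large $s$. To build it, alternate a fixed steep descent with a slow climb of the same height. This is possible because the upper bound on $f'$ has infinite integral.

Write $D_jf=(f(s_n+j\delta_n)-f(s_n-j\delta_n))/(2j\delta_n)$, and define $D_jF$ likewise at $t_n$. For $|t_n|\le2$ and $j\in\{1,3\}$, we have $D_jF=F'(t_n)-j^2\delta_n^2$. Averaging (2) gives

$$\mathbb E_ns_{n+1}-s_n=\gamma_n\big(12\delta_n^2-\tfrac12(D_1f+9D_3f)\big),$$

$$\mathbb E_nt_{n+1}-t_n=-\tfrac{\gamma_n}2\big(10F'(t_n)-82\delta_n^2+3(D_1f-D_3f)\big).$$

For $1\le|t|\le2$, $F'(t)$ has the sign of $t$ and $|F'(t)|\ge17$. The second drift therefore points toward $[-1,1]$. With $N_n$ defined as before and $W_n=\varphi(t_n)+N_n^2$, (12) gives $\mathbb P(\sigma<\infty)=O(\eta^2)$.

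Put $\Gamma_n=\sum_{k<n}\gamma_k\delta_k^2$. Then

$$\Gamma_n\ge\eta\,\delta_n^2\log\frac{n+2}3\ge\eta\,\delta_n^{-2}-1.$$

On $\{\sigma=\infty\}$, we show by induction that the drift of $s_n$ is at least $\gamma_n\delta_n^2$. If this holds before time $n$, then $s_n\ge\Gamma_n+N_n\ge\Gamma_n-1$. Consequently $D_jf\le\eta/(1+\Gamma_n)\le\delta_n^2$, and the drift at time $n$ is at least $7\gamma_n\delta_n^2$.

Thus $s_n\to\infty$ with vanishing steps. It follows that $\liminf_nf'(s_n)=-1$, so $\nabla c(\theta_n)$ does not tend to zero. ∎

### F. Adding a Penalty

Add to $C$ a smooth function of $\theta$ that vanishes for $\|\theta\|\le3$ and equals $\|\theta\|^2$ for large $\|\theta\|$. Then (3) holds. The events constructed for items 2 and 3 are unchanged. So is the first episode of item 1, which raises the cost with positive probability when $\eta$ is small. This proves the last assertion of Section IV.
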